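# A short proof of a sufficient second order optimality criterion in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Bigi's sufficient second order criterion for a multiobjective problem over an arbitrary subset of $\mathbb{R}^n$, with objectives twice differentiable at the point under test. A sequence violating optimality is projected orthogonally onto its limit direction and then rescaled once. The orthogonality required by the criterion then holds by construction, and a single inequality covers both the parabolic and the asymptotic case. No auxiliary lemma is needed. The same construction also gives the known criterion for the unconstrained case.

**Keywords** Second order contingent sets · Sufficient optimality criteria · Orthogonal projection

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

This note simplifies the proof of the main result of Bigi (2006), a sufficient optimality criterion for the program

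$$\min_{\mathbb{R}^\ell_+} f(x)\quad\text{subject to}\quad x\in X. \tag{1}$$

Here $X\subseteq\mathbb{R}^n$ is arbitrary, and $f:\mathbb{R}^n\to\mathbb{R}^\ell$ is twice differentiable at the point $\bar x\in X$ under test. Put $K:=\{1,\dots,\ell\}$. We call $\bar x$ a *local vector minimum point* of (1) if, for all $x\in X$ close enough to $\bar x$, the inequalities $f_k(x)\le f_k(\bar x)$, $k\in K$, force $f(x)=f(\bar x)$.

The first order objects involved are the *descent directions* and, for each direction, the objectives that are stationary along it:

$$D_\le(f,\bar x):=\{d:\nabla f_k(\bar x)\cdot d\le0\ \text{ for all }k\in K\},\qquad K(\bar x,d):=\{k\in K:\nabla f_k(\bar x)\cdot d=0\}.$$

We also need the *contingent cone* $T(X,\bar x)$, which consists of the limits of quotients $(x_m-\bar x)/t_m$ with $x_m\in X$ and $t_m\downarrow0$. Throughout, $t_m\downarrow 0$ means that $t_m>0$ and $t_m\to0$, and the maximum over an empty set is $-\infty$.

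Bigi and Castellani (2000) obtained necessary conditions for (1) by testing optimality along parabolas. Bigi (2006) showed that making their inequalities strict does not give a sufficient condition. He obtained one by adding a condition on the asymptotic second order set, which Penot (1999) had introduced for a single objective. Related criteria are due to Jiménez and Novo (2004) for vector problems and to Ouyang et al. (2024) for scalar ones.

The usual proof parametrizes a sequence $x_m\to\bar x$ with limit direction $d$ by the distance $\|x_m-\bar x\|$. It must then show that a limit of remainders is orthogonal to $d$, and take limits separately according to the size of these remainders. We use the coordinate $(x_m-\bar x)\cdot d$ instead, together with one scale that suits remainders of every size. Section 2 contains the complete proof, Section 3 compares it with the earlier ones, and the last section treats $X=\mathbb{R}^n$.

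## 2 Sufficient optimality criterion

The criterion involves two second order approximations of $X$, which we take in the form used by Bigi (2006).

**Definition 1** *Let $d,w\in\mathbb{R}^n$.*

(a) *$w$ belongs to the second order contingent set $T^2(X,\bar x,d)$ if $\bar x+t_md+\frac12t_m^2w_m\in X$ for some $t_m\downarrow0$ and $w_m\to w$.*

(b) *$w$ belongs to the asymptotic second order contingent set $T_0^2(X,\bar x,d)$ if $\bar x+t_md+\gamma_mw_m\in X$ for some $t_m\downarrow0$, $\gamma_m\downarrow0$ and $w_m\to w$ with $t_m^2/\gamma_m\to0$.*

**Theorem 1** (Bigi 2006, Theorem 2) *Let $f$ be twice differentiable at $\bar x\in X$. Suppose that every nonzero $d\in D_\le(f,\bar x)\cap T(X,\bar x)$ satisfies*

$$\max_{k\in K(\bar x,d)}\big[\nabla f_k(\bar x)\cdot w+\nabla^2f_k(\bar x)(d,d)\big]>0\qquad\text{for all }w\in T^2(X,\bar x,d)\text{ with }w\cdot d=0, \tag{2}$$

$$\max_{k\in K(\bar x,d)}\nabla f_k(\bar x)\cdot w>0\qquad\text{for all nonzero }w\in T_0^2(X,\bar x,d)\text{ with }w\cdot d=0. \tag{3}$$

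*Then $\bar x$ is a local vector minimum point of (1).*

*Proof* Translate so that $\bar x=0$ and $f(\bar x)=0$. If the conclusion fails, there are nonzero $x_m\in X$ with $x_m\to0$ and $f_k(x_m)\le0$ for all $k\in K$. Along a subsequence, $x_m/\|x_m\|$ tends to a unit vector $d$. Project onto it:

$$x_m=t_md+v_m,\qquad t_m:=x_m\cdot d,\qquad v_m\cdot d=0.$$

Since $t_m/\|x_m\|\to1$, after dropping finitely many terms we have $t_m\downarrow0$ and $x_m/t_m\to d$. Hence $d\in T(X,\bar x)$, and Taylor's formula gives

$$\nabla f_k(\bar x)\cdot(t_md+v_m)+\tfrac12t_m^2\big[\nabla^2f_k(\bar x)(d,d)+o(1)\big]\le0,\qquad k\in K. \tag{4}$$

Dividing by $t_m$ and letting $m\to\infty$ shows that $d\in D_\le(f,\bar x)$.

Now put $\gamma_m:=\frac12t_m^2+\|v_m\|$, so that $\gamma_m\downarrow0$. Along a further subsequence, the bounded pairs $(\frac12t_m^2,v_m)/\gamma_m$ tend to some $(r,w)$, with $r\ge0$, $r+\|w\|=1$ and $w\cdot d=0$. Dividing (4) by $\gamma_m$ gives, in the limit,

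$$\nabla f_k(\bar x)\cdot w+r\,\nabla^2f_k(\bar x)(d,d)\le0,\qquad k\in K(\bar x,d). \tag{5}$$

If $r>0$, then $2v_m/t_m^2\to w/r$, so $w/r\in T^2(X,\bar x,d)$ and (5) contradicts (2). If $r=0$, then $\|w\|=1$, $t_m^2/\gamma_m\to0$ and $v_m/\gamma_m\to w$, so $w\in T_0^2(X,\bar x,d)$ and (5) contradicts (3). □

Two refinements, both of a known kind (see Jiménez and Novo 2004; Ouyang et al. 2024), follow from the same proof.

First, the assumptions of Theorem 1 imply quadratic growth: there is $c>0$ such that

$$\max_{k\in K}\,[f_k(x)-f_k(\bar x)]\ge c\,\|x-\bar x\|^2$$

for all $x\in X$ near $\bar x$. Otherwise, after the translation, there are nonzero $x_m\in X$ with $x_m\to0$ and $f_k(x_m)<\|x_m\|^2/m$ for all $k$. The right-hand side is $o(t_m^2)$, so (4) still holds and the rest of the proof is unchanged.

Second, $\gamma_m/t_m=\frac12t_m+\|x_m/t_m-d\|\to0$. Thus (3) is needed only on the subset of $T_0^2(X,\bar x,d)$ obtained by adding the requirement $\gamma_m/t_m\to0$ to Definition 1(b).

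## 3 Comparison with earlier proofs

Any proof has to deliver a vector orthogonal to $d$, because this restriction in (3) is essential. Indeed, let $d\ne0$ and $\bar x+\tau_md_m\in X$ with $\tau_m\downarrow0$ and $d_m\to d$. The choice $t_m=\gamma_m=\tau_m/2$ and $w_m=2d_m-d$ shows that $d\in T_0^2(X,\bar x,d)$, and the inequality in (3) always fails at $w=d$.

The proof in Bigi (2006) reuses the construction in his Proposition 1. It sets $t_m=\|x_m-\bar x\|$, $d_m=(x_m-\bar x)/t_m$, $s_m=\|d_m-d\|$ and $w_m=(d_m-d)/s_m$. Four of its steps disappear in Section 2.

1. **The exceptional case $s_m=0$.** Our scale $\gamma_m$ is always positive.
2. **The derivation of $w\cdot d=0$ from $\|d_m\|=\|d\|=1$.** Our $v_m$ is orthogonal to $d$ by definition.
3. **The separate extraction of limits for $w_m$ and for $s_m/t_m$, the latter possibly infinite.** We extract one limit of a bounded sequence.
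4. **The two passages to the limit in the second order expansion, one for each behaviour of $s_m/t_m$.** We pass to the limit once, in (5). The final alternative only identifies which assumption is violated.

Tuyen et al. (2018, Theorem 2.1) use the same normalization for a related criterion with $C^1$ data. They distinguish three cases and obtain orthogonality from the tangent cone to the sphere.

The leanest earlier scheme known to us asks whether $2(x_m-\bar x-t_md)/t_m^2$ is bounded, again with $t_m=\|x_m-\bar x\|$. It appears in Jiménez and Novo (2004) and in Ouyang et al. (2024, Proposition 2.2). Applied to Theorem 1, it avoids steps 1 and 3. However, orthogonality must still be derived, and the limit in Taylor's formula must still be taken in each branch.

The theorem and the overall argument by contradiction belong to these earlier works. Encoding the two second order sets by pairs $(r,w)$, with a homogeneous expression as in (5), is the projective viewpoint of Penot (1999). Orthogonal splitting is itself a standard device. What we add is the combination of this splitting with the scale $\frac12t_m^2+\|v_m\|$, which produces the required pair directly. Our accounts of Jiménez and Novo (2004) and of Penot's projective formulation are from memory, and no proof here depends on them.

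The following example shows how this scale treats all regimes at once.

*Example 1* Let $\bar x=(0,0)$ and $x_m=(t_m,t_m^p)$ with $t_m\downarrow0$ and $p>1$. Then $d=(1,0)$, $v_m=(0,t_m^p)$ and

$$(r,w)=\begin{cases}\big(0,(0,1)\big)&\text{if }p<2,\\[2pt] \big(\tfrac13,(0,\tfrac23)\big)&\text{if }p=2,\\[2pt] \big(1,(0,0)\big)&\text{if }p>2.\end{cases}$$

The sequence $x_m=(t_m,0)$, which is the exceptional case of step 1, also gives the last pair.

## 4 The unconstrained case

For $X=\mathbb{R}^n$, Bigi (2006) shows that (3) can be dropped, by a separate argument with multipliers. This also follows from (4). In place of his theorem of the alternative we use the closely related fact that a finitely generated convex cone in a finite-dimensional space is closed (Rockafellar 1970, Theorem 19.1).

**Theorem 2** (Bigi 2006, Theorem 4) *Let $X=\mathbb{R}^n$ and let $f$ be twice differentiable at $\bar x$. Suppose that the inequality in (2) holds whenever $d\in D_\le(f,\bar x)$ is nonzero and $w\in\mathbb{R}^n$ is orthogonal to $d$. Then $\bar x$ is a local vector minimum point of (1).*

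*Proof* Suppose not. The first paragraph of the proof of Theorem 1 uses neither (2) nor (3). It provides a unit vector $d\in D_\le(f,\bar x)$, numbers $t_m\downarrow0$ and vectors $v_m$ orthogonal to $d$ that satisfy (4). The assumption with $w=0$ shows that $K(\bar x,d)\neq\emptyset$. The convex cone

$$C:=\big\{\,(\nabla f_k(\bar x)\cdot w+z_k)_{k\in K(\bar x,d)}\ :\ w\cdot d=0,\ z_k\ge0\,\big\}$$

is finitely generated, hence closed. Let $q:=(\nabla^2f_k(\bar x)(d,d))_{k\in K(\bar x,d)}$. Dividing (4) by $\frac12t_m^2$ and taking $w=2v_m/t_m^2$ shows that $-q+o(1)\in C$. Therefore $-q\in C$, so some $w$ orthogonal to $d$ satisfies $\nabla f_k(\bar x)\cdot w+q_k\le0$ for all $k\in K(\bar x,d)$. This contradicts the assumption. □
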